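# Affine-Invariant Constraint Identification and Quadratic Convergence for Degenerate Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard tests for weakly and strongly active constraints, and the stabilized SQP methods that accompany them, depend on the units in which a nonlinear program is written. We ask whether this dependence can be removed. With the data of one SQP iteration it cannot: no invariant rule identifies the constraints, and no invariant step is superlinear. With the Hessians of the individual constraints it can. We give a procedure, invariant under affine changes of variables and rescalings of all the functions, that classifies the constraints from any primal point near the solution. It leads to an invariant Newton method with Q-quadratic primal convergence. Neither strict complementarity nor linear independence is required. The Mangasarian–Fromovitz condition is required, and we show that invariant identification is impossible without it.

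## 1. Introduction

We study the problem
$$\min_z\ \phi(z)\quad\text{subject to}\quad g(z)\le 0, \tag{1}$$
where $\phi:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ have Lipschitz second derivatives near a local solution $z^*$. With $\mathcal L(z,\lambda)=\phi(z)+\lambda^Tg(z)$, the KKT conditions are
$$\mathcal L_z(z^*,\lambda)=0,\qquad g(z^*)\le0,\qquad \lambda\ge0,\qquad \lambda^Tg(z^*)=0. \tag{2}$$
Let $\mathcal S_\lambda$ be the set of multipliers satisfying (2), and let $\mathcal B=\{i: g_i(z^*)=0\}$. An index is *strongly active* if $\lambda_i>0$ for some $\lambda\in\mathcal S_\lambda$. Such indices form $\mathcal B_+$, and $\mathcal B_0=\mathcal B\setminus\mathcal B_+$ contains the *weakly active* ones.

Wright [15] showed how to find $\mathcal B_+$ and $\mathcal B_0$ from a nearby point, even when the active gradients are dependent, and used this information to make stabilized SQP converge superlinearly. His procedure starts from the test of Facchinei, Fischer, and Kanzow [6], which declares constraint $i$ active when
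$$g_i(z)\ge-\eta(z,\lambda)^\tau. \tag{3}$$
Here $\eta$ is the norm of the KKT residual and $\tau\in(0,1)$.

The two sides of (3) have different units, and the effect can be severe. For $\min\epsilon z^2/2$ subject to $z\le0$, with $\lambda=0$ and $z<0$, the test succeeds only if $|z|\le\epsilon^{\tau/(1-\tau)}$. When $\tau=0.9$, changing $\epsilon$ from $1$ to $10^{-2}$ shrinks this radius from $1$ to $10^{-18}$. Stabilized SQP also depends on units. Newton's method [4] and the ordinary SQP subproblem do not. Must invariance be given up in order to handle degeneracy?

The answer depends on the information used. In Section 3 we show that function values, gradients, and the Hessian of the Lagrangian at the current iterate are not enough, even for convex problems in two variables. In Sections 4 and 5 we show that the second-order Taylor polynomials of $\phi$ and $g$ are enough, both for identification and for quadratic convergence, under the assumptions of [15]. The resulting method needs no multiplier estimate and no user-supplied constant. Its region of success is the same in every system of units. For identification alone, the second-order assumption can be weakened to quadratic growth.

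Work since [15] has weakened assumptions while retaining the dependence on units. Oberlin and Wright [12] identify $\mathcal B$ from a primal point, and Curtis, Robinson, and Zebiane [3] allow noisy data. For degenerate problems both use thresholds like (3). Fernández and Solodov [7], improving on Wright [14] and Hager [8], proved quadratic convergence of stabilized SQP under second-order sufficiency at a single multiplier, with no constraint qualification. Wu, Wang, and Hu [18] obtain a Q-quadratic primal rate under the same hypothesis by correcting the multipliers. Theorem 1 below shows that no automatic scaling based on the current SQP data can make such steps invariant and preserve their superlinear error estimates.

Our construction uses several earlier ideas. The indicator in Section 4 is a variant of the Tapia indicator [5], whose intermediate value $1/2$ at degenerate indices appears in Monteiro and Wright [10]. Those indicators are read from interior-point iterates, whereas we are given one arbitrary, possibly infeasible, point. Wright and Orban [17] estimated barrier minimizers for degenerate nonlinear programs. Reduction to a system of equations after identification is used in [9, 16]. Anitescu [1] obtains superlinear convergence by solving the quadratically constrained Taylor model at every iteration. His step is invariant apart from its trust region, but it does not classify the constraints, and each subproblem can be as degenerate as (1). We use a barrier function of that model at the first iterate only, and afterwards solve linear systems.

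## 2. Assumptions, Notation, and the Tangent Problem

The Mangasarian–Fromovitz constraint qualification (MFCQ) requires a vector $e$ with $\nabla g_i(z^*)^Te<0$ for all $i\in\mathcal B$. The critical cone is
$$\mathcal C=\{w:\ \nabla g_i(z^*)^Tw=0\ (i\in\mathcal B_+),\quad \nabla g_i(z^*)^Tw\le0\ (i\in\mathcal B_0)\}.$$

**Assumption 1.** The set $\mathcal S_\lambda$ is nonempty and MFCQ holds. For each nonzero $w\in\mathcal C$, we have $w^T\mathcal L_{zz}(z^*,\lambda)w>0$ for *some* $\lambda\in\mathcal S_\lambda$.

**Assumption 2.** Assumption 1 holds with “some” replaced by “every”.

Assumption 1 amounts to MFCQ together with quadratic growth [2]. Assumption 2 is the standing assumption of [15]. We write $\delta(z,\lambda)$ for the Euclidean distance to $\{z^*\}\times\mathcal S_\lambda$.

A *change of units* is a substitution
$$z=Jz'+h,\qquad \phi'(z')=\gamma_0\phi(z)+\text{const},\qquad g_i'(z')=\gamma_ig_i(z),\qquad \lambda_i'=\gamma_0\lambda_i/\gamma_i, \tag{4}$$
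with $J$ nonsingular and $\gamma_0,\dots,\gamma_m>0$. A *rule* assigns to data at one point a set of permitted outputs, which may be pairs of index sets or steps. It is *invariant* if (4) leaves the permitted index sets unchanged and relates the permitted steps by $d=Jd'$. A rule *identifies* on a problem if, whenever $\delta(z,\lambda)$ is small and $\lambda\ge0$, it has an output and every output is $(\mathcal B_+,\mathcal B_0)$.

The *model at $z$* consists of the second-order Taylor polynomials $\tilde\phi,\tilde g$ of $\phi,g$ about $z$.

For the analysis we take $z^*=0$ and $\phi(0)=0$. We choose orthogonal coordinates $z=(x,y)$ in which the $y$-space is the span of $\nabla g_i(0)$, $i\in\mathcal B_+$. Either block may be absent. Then $\nabla\phi(0)=(0,c)$, and $\nabla g_i(0)=(0,a_i)$ for $i\in\mathcal B_+$. For $i\in\mathcal B_0$ let $b_i=\nabla_xg_i(0)$. Put
$$H_0=\nabla^2_{xx}\phi(0),\qquad H_i=\nabla_{xx}^2g_i(0),\qquad H(\lambda)=H_0+\sum_i\lambda_iH_i,$$
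and define
$$\theta(x,y)=\|x\|^2+\|y\|,\qquad R_t(x,y)=(\sqrt t\,x,\ ty),\qquad 
\alpha_i=\begin{cases}1,&i\in\mathcal B_+,\\ 1/2,&i\in\mathcal B_0,\\0,&i\notin\mathcal B.\end{cases} \tag{5}$$

The *tangent problem*, a relative of the parabolic expansions in [2], is to minimize $\bar\phi$ subject to $\bar g\le0$, where
$$\bar\phi=c^Ty+\tfrac12x^TH_0x,\qquad 
\bar g_i=\begin{cases}a_i^Ty+\frac12x^TH_ix,&i\in\mathcal B_+,\\ b_i^Tx,&i\in\mathcal B_0,\\ g_i(0),&i\notin\mathcal B.\end{cases} \tag{6}$$
Let $F=\{v:\bar g(v)<0\}$. For $t>0$ we have
$$\theta\circ R_t=t\theta,\qquad\bar\phi\circ R_t=t\bar\phi,\qquad \bar g_i\circ R_t=t^{\alpha_i}\bar g_i. \tag{7}$$
The exponents $\alpha_i$ encode the classification of the constraints and carry no units. Our procedure works by measuring them.

**Lemma 1.** *Under Assumption 1, the tangent problem has the following properties.*

*(a) At every point, the vectors $\nabla\bar g_i$, $i\in\mathcal B$, are positively linearly independent. Hence these functions have a common direction of strict descent.*

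*(b) The origin is the only feasible point with $\bar\phi\le0$. There is $\kappa>0$ such that $\bar\phi\ge\kappa\theta$ on the feasible set. For every $M$, the set $\{\bar\phi\le M,\ \max_i\bar g_i\le M\}$ is bounded.*

*(c) The origin is the only Fritz John point.*

*(d) The set $F$ is nonempty and path connected.*

*Proof.* By convexity of $\mathcal S_\lambda$, some $\lambda^+\in\mathcal S_\lambda$ is positive on all of $\mathcal B_+$.

(a) Suppose $\sum_{\mathcal B}u_i\nabla\bar g_i(v)=0$ with $u\ge0$. The $y$-component gives $\sum_{\mathcal B_+}u_ia_i=0$, so $u_{\mathcal B_+}=0$ by MFCQ. Then $\sum_{\mathcal B_0}u_ib_i=0$, and therefore
$$\sum_{\mathcal B_0}u_i\nabla g_i(0)=\sum_{\mathcal B_+}\nu_i\nabla g_i(0)$$
for some $\nu$ supported on $\mathcal B_+$. For small $\epsilon>0$ we have $\lambda^++\epsilon(u-\nu)\in\mathcal S_\lambda$, which forces $u_{\mathcal B_0}=0$. The descent direction comes from Gordan's theorem.

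(b) For every $\lambda\in\mathcal S_\lambda$,
$$\bar\phi+\sum_{\mathcal B_+}\lambda_i\bar g_i=\tfrac12x^TH(\lambda)x.$$
Let $(x,y)$ be feasible with $\bar\phi\le0$. Then $(x,0)\in\mathcal C$ and the right side is nonpositive for all $\lambda\in\mathcal S_\lambda$, so $x=0$. Taking $\lambda=\lambda^+$ gives $a_i^Ty=0$ for all $i\in\mathcal B_+$, so $y=0$.

The growth bound follows from (7) and compactness of $\{\theta=1\}$. If the last set in (b) contained an unbounded sequence $v_k$, the points $R_{\theta(v_k)}^{-1}v_k$ would accumulate at a feasible point with $\theta=1$ and $\bar\phi\le0$.

(c) Let $(u_0,u)$ be Fritz John multipliers at $v=(x,y)$. Complementarity gives $u_i=0$ off $\mathcal B$, so $u_0>0$ by (a). Differentiation of (7) gives
$$\nabla\bar\phi(v)^T(x/2,y)=\bar\phi(v),\qquad \nabla\bar g_i(v)^T(x/2,y)=\alpha_i\bar g_i(v). \tag{8}$$
Multiplying the stationarity equation by $(x/2,y)$ yields $u_0\bar\phi(v)=0$. Now apply (b).

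(d) Let $e=(e_x,e_y)$ be a descent direction from (a) at the origin. Small positive multiples of $e$ lie in $F$. On a segment between two points of $F$, the constraints outside $\mathcal B_+$ hold strictly. Translation along $(0,e_y)$ leaves these constraints unchanged and decreases the others at constant positive rates. A distant translate of the segment therefore lies in $F$ and is joined within $F$ to both points. ∎

To *magnify by $t$* is to apply (4) with $J=R_t$, $\gamma_0=1/t$, $\gamma_i=t^{-\alpha_i}$, and no shifts. We keep the same symbols for magnified objects and often omit sequence indices.

**Lemma 2.** *Let $t_k\to0$ be positive, with $\theta(z_k)=O(t_k)$. After magnification by $t_k$, the coefficients of the model at $z_k$ converge to those of (6).*

*Proof.* We have $\|z\|=O(\sqrt t)$. The coefficients of degree $j$ in the models at $z$ and at $0$ differ by $O(\|z\|^{3-j})$. Substitution of $R_tv$ multiplies them by at most $t^{j/2}$, leaving differences of size $O(t^{3/2})$. These still tend to zero after division by $t$. For the model at $0$, the limit is (6) by inspection. ∎

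## 3. Obstructions to Invariance

The *SQP data* at $(z,\lambda)$ are $z$, $\lambda$, the values and gradients of $\phi$ and $g$ at $z$, and $\mathcal L_{zz}(z,\lambda)$.

**Theorem 1.** *Consider convex problems with $n=m=2$ that satisfy Assumption 2.*

*(a) No invariant rule based on the SQP data identifies on all these problems.*

*(b) For each invariant step rule based on the SQP data, one of these problems has points with $\lambda\ge0$ and arbitrarily small $\delta(z,\lambda)>0$ at which the rule either has no output or permits a step $d$ with*
$$\|z+d-z^*\|\ge\tfrac14\delta(z,\lambda).$$

*Proof.* For $0<\epsilon<1$ consider
$$\begin{aligned}
(\mathrm P):&\quad\min\ z_2+\tfrac12z_1^2\quad\text{subject to}\quad -z_2\le0,\quad z_1-z_2\le0,\\
(\mathrm Q_\epsilon):&\quad\min\ z_2+\tfrac14z_1^2\quad\text{subject to}\quad -z_2\le0,\quad z_1^2/(4\epsilon)-z_2\le0.
\end{aligned}$$
Both satisfy Assumption 2 at the origin. For (P), the only multiplier is $(1,0)$, so constraint 2 is weakly active. For $(\mathrm Q_\epsilon)$, the multipliers form the unit simplex, so constraint 2 is strongly active.

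Take $\lambda=(1-\epsilon,\epsilon)$. Problem (P) at $(\epsilon,0)$ and problem $(\mathrm Q_\epsilon)$ at $(2\epsilon,0)$ both have
$$g=(0,\epsilon),\quad\nabla\phi=(\epsilon,1),\quad\nabla g_1=(0,-1),\quad\nabla g_2=(1,-1),\quad\mathcal L_{zz}=\operatorname{diag}(1,0).$$
Their SQP data thus agree up to a translation and a constant in the objective. Moreover, $(\mathrm Q_\epsilon)$ and $\lambda$ are unchanged if we substitute $(\rho z_1,\rho^2z_2)$ and divide every function by $\rho^2$. Hence the data of (P) at $(\epsilon,0)$ are equivalent under (4) to those of $(\mathrm Q_\epsilon)$ at $(2\epsilon\rho,0)$, for every $\rho>0$. The respective values of $\delta$ are $\sqrt3\epsilon$ and $2\epsilon\rho$.

A rule that identifies on (P) declares constraint 2 weakly active for some fixed small $\epsilon$. It is then wrong on $(\mathrm Q_\epsilon)$ for every $\rho$. This proves (a).

If (P) is not a problem of the kind claimed in (b), then for small $\epsilon$ the rule permits a step with $|\epsilon+d_1|<\sqrt3\epsilon/4<\epsilon/2$. On $(\mathrm Q_\epsilon)$ it therefore permits a new point with first coordinate $\rho(2\epsilon+d_1)>\rho\epsilon/2=\delta/4$. ∎

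The next result shows that, even with much more information, we can neither drop MFCQ nor allow nonlinear changes of variables.

**Proposition 1.** *Allow a rule to use $\lambda$ and the germs of $\phi$ and $g$ at $z$.*

*(a) No invariant rule identifies on all $C^\infty$ problems that satisfy Assumption 2 with MFCQ omitted.*

*(b) No rule that is invariant under (4) and under local diffeomorphisms identifies on all problems that satisfy Assumption 2.*

*Proof.* (a) Minimize $z_1^2$ subject to $z_2\le0$, $-z_2\le0$, and $z_2-f(z_1)\le0$. First take $f\equiv1$. Then take $f\ge0$ smooth, flat at $0$ with $f(0)=0$, and equal to $f_k=2^{-k^2}$ near $2^{-k}$. The third constraint is inactive at the origin in the first problem and active in the second. Both problems satisfy the second-order condition and have $0\in\mathcal S_\lambda$. At $z=(2^{-k},0)$ and $\lambda=0$, substituting $z_2=f_kz_2'$ and dividing the constraints by $f_k$ turns the germs of the second problem into those of the first.

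(b) Minimize $z_1^2+z_2^2$ subject to $z_2-a\le0$, with $a=0$ or $a=1$. At $z=(\epsilon,-\epsilon)$ and $\lambda=0$, rescale the constraint to have value $-1$. In each problem $(\phi,g)$ is a local coordinate system, and in these coordinates the two problems coincide. Their active sets differ. ∎

## 4. Detecting Active Constraints Invariantly

### 4.1 Choosing a Scale

We first need a substitute for $\eta$ that has the units of the objective. For the model at $z$ and a number $T>0$, put
$$s(p)=-\tilde g(p),\qquad\Phi(p)=\tilde\phi(p)/T-\sum_{i=1}^m\log s_i(p).$$
We call $(T,p)$ a *center* for $z$ if
$$s(p)>0,\qquad\nabla\Phi(p)=0,\qquad\nabla^2\Phi(p)\succeq0, \tag{9a}$$
$$g(z)\le s(p),\qquad\phi(z)\le\tilde\phi(p)+T. \tag{9b}$$
The test (9b) prevents $T$ from being so small that the error in the model matters.

A nonconvex model may have remote centers, which we must exclude without using a norm. The *level* of a center is the infimum of those $\beta\ge T$ for which $z$ can be joined to $p$ by a path on which
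$$\tilde g\le\max(g(z),0),\qquad\tilde\phi\le\phi(z)+\beta.$$
Let $\ell(z)$ be the infimum of the levels of all centers. A center is *admissible* if its level is finite and at most $2\ell(z)$. These notions are invariant, since (4) multiplies $T$ and all levels by $\gamma_0$ and changes $\Phi$ by a constant.

A *vanishing sequence* consists of points $z_k\to0$ and centers $(T_k,p_k)$ for them with $T_k\to0$ and $p_k\to0$.

**Lemma 3.** *Under Assumption 1, every vanishing sequence satisfies $\theta(z_k)+\theta(p_k)=O(T_k)$.*

*Proof.* Otherwise $t=\theta(z)+\theta(p)$ satisfies $T/t\to0$ along a subsequence. Magnify by $t$ and apply Lemma 2. We may assume that $z\to\bar z$ and $p\to\bar p$, where $\theta(\bar z)+\theta(\bar p)=1$.

In the new units, $\nabla\tilde\phi(p)+\sum_iu_i\nabla\tilde g_i(p)=0$ with $u_is_i=T\to0$. Normalizing $(1,u)$ and taking limits shows that $\bar p$ is a Fritz John point of (6), so $\bar p=0$. The limit of (9b) now says that $\bar z$ is feasible and $\bar\phi(\bar z)\le0$. Thus $\bar z=0$, a contradiction. ∎

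**Lemma 4.** *Let Assumption 1 hold.*

*(a) There are $C,\bar T>0$ such that, whenever $0<T\le\bar T$ and $C\theta(z)\le T$, some center $(T,p)$ has level at most $CT$.*

*(b) If $z_k\to0$, any centers for $z_k$ whose levels tend to zero form a vanishing sequence.*

*(c) A point $z\ne0$ sufficiently near $0$ is not a KKT point, and it has admissible centers. They satisfy $T=\Theta(\theta(z))$ and $\theta(p)=O(\theta(z))$, uniformly as $z\to0$.*

*Proof.* (a) It suffices to take sequences with $T\to0$ and $\theta(z)/T\to0$, and to find centers of level $O(T)$ along a subsequence. Magnify by $T$, so that now $T=1$ and $z\to0$.

Fix $v_0\in F$, and let $\bar\Phi$ be the barrier function of (6) with $T=1$. By Lemma 1(b), the function $\bar\phi-\sum_i\log(1-\bar g_i)$ is coercive on the feasible set. Choose a closed ball containing $v_0$ such that this function exceeds $\bar\Phi(v_0)+1$ at all feasible points of the boundary sphere. Since $-\log s_i\ge-\log(1+s_i)$, compactness shows that eventually $\Phi>\Phi(v_0)$ at all points of the sphere that are strictly feasible for the model.

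Hence $\Phi$ has a local minimizer $p$ inside the ball with $\Phi(p)\le\Phi(v_0)$. This bound keeps the slacks away from zero, so a subsequence converges to some $\bar p\in F$. The test (9b) eventually holds, because $\bar g(0)\le0<-\bar g(\bar p)$ and $\bar\phi(\bar p)\ge0$.

Let $e$ be a descent direction from Lemma 1(a) at the origin, and fix a small $\rho>0$. Then $\rho e\in F$. Eventually each $\tilde g_i$ with $i\in\mathcal B$ decreases from $z$ to $z+\rho e$, while the other constraints stay negative. Continue by a segment to $\rho e$, a fixed path in $F$ to $\bar p$, and a segment to $p$. This continuation is eventually strictly feasible for the model. The whole path is uniformly bounded, so the level is bounded in the magnified units.

(b) Let $\beta$ be the level, so that $T\le\beta\to0$. Magnify by $t=\beta+\theta(z)$. The points $z$ are then bounded, and they are joined to $p$ by paths on which all model functions are at most some constant $M$. By Lemma 1(b), every large sphere misses $\{\bar\phi\le M+1,\ \max_i\bar g_i\le M+1\}$. Fix such a sphere enclosing the points $z$. By Lemma 2 the paths eventually cannot cross it. In the original units, $\theta(p)=O(t)\to0$.

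(c) Suppose that nonzero KKT points $z$ tend to $0$. Each is a KKT point of its own model. Magnification by $\theta(z)$ gives in the limit a Fritz John point of (6) with $\theta=1$, contrary to Lemma 1(c).

Part (a) gives $\ell(z)\le C^2\theta(z)$. By (b) and Lemma 3, centers of level $O(\theta(z))$ satisfy $\theta(z)+\theta(p)=O(T)$. Since $T$ is at most the level, $\ell(z)>0$, and the remaining claims follow. ∎

### 4.2 The Detection Procedure

At a center, define
$$r_i=\frac{\nabla s_i(p)}{s_i(p)},\qquad W=\frac{\nabla^2\tilde\phi}{T}+\sum_{i=1}^m\frac{\nabla^2\tilde g_i}{s_i(p)},\qquad D=\sum_{i=1}^mr_ir_i^T,\qquad G=W+2D.$$
Since $W+D=\nabla^2\Phi(p)\succeq0$, the following quadratic program is convex for any index set $\mathcal A$:
$$\min_w\ \psi(w)=\tfrac12w^T(W+D)w-\sum_{i=1}^mr_i^Tw\quad\text{subject to}\quad r_i^Tw\ge\tfrac12,\quad i\in\mathcal A. \tag{10}$$

> **Procedure AID**
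>
> 1. If $z$ is a KKT point, let $\mathcal A$ be its active set. Find $\mathcal A_+$ by maximizing each $\lambda_i$ over its multiplier set, put $\mathcal A_0=\mathcal A\setminus\mathcal A_+$, and stop.
> 2. Choose an admissible center $(T,p)$.
> 3. Set $\mathcal A=\{i:\ r_i^TG^{-1}r_i\ge1/(16m)\}$.
> 4. Solve (10). Set $\mathcal A_+=\{i\in\mathcal A:\ r_i^Tw\ge3/4\}$ and $\mathcal A_0=\mathcal A\setminus\mathcal A_+$.
> 5. Set $\hat\lambda_i=T/s_i(p)$ for $i\in\mathcal A_+$, and $\hat\lambda_i=0$ otherwise.

Under (4), $r_i$ becomes $J^Tr_i$, and $W,D,G$ change by congruence with $J$. The procedure is therefore invariant, and $\hat\lambda$ transforms as a multiplier.

**Lemma 5.** *Let Assumption 1 hold, and magnify a vanishing sequence by $T_k$. Along a subsequence, $p\to\bar p=(\bar x,\bar y)\in F$, so that $s,r_i,W,D,G$ have limits, which we mark with bars. Define $\bar\lambda_i=1/\bar s_i$ on $\mathcal B_+$ and $\bar\lambda_i=0$ elsewhere. Then*
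$$\bar\lambda\in\mathcal S_\lambda,\qquad\bar W=\operatorname{diag}(H(\bar\lambda),0),\qquad\bar W+\bar D\succeq0.$$
*Moreover, $E=(\bar x/2,\bar y)$ satisfies*
$$\bar r_i^TE=\alpha_i\quad\text{for all }i,\qquad(\bar W+\bar D)E=\sum_i\bar r_i. \tag{11}$$

*Proof.* By Lemma 3, the magnified points $p$ are bounded and Lemma 2 applies. Take a convergent subsequence. If some slack tended to zero, we could divide the equation $\nabla\Phi(p)=0$ by $\sum_i1/s_i$ and take limits, contradicting Lemma 1(a). Thus $\bar p\in F$, and (9a) passes to the limit.

The $y$-component of the limiting stationarity equation is $c+\sum_{\mathcal B_+}a_i/\bar s_i=0$, so $\bar\lambda\in\mathcal S_\lambda$. The formula for $\bar W$ follows from (6), and the first identity in (11) follows from (8).

By (7), the point $R_t\bar p$ is stationary for $\bar\phi/t-\sum_i\log(-\bar g_i)$ for every $t>0$. Differentiating this stationarity equation at $t=1$ gives
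$$(\bar W+\bar D)E=\nabla\bar\phi(\bar p)=\sum_i\bar r_i.\qquad∎$$

**Theorem 2.** *Let Assumption 2 hold. For all $z$ sufficiently near $z^*$, Procedure AID is well defined and returns $\mathcal A_+=\mathcal B_+$ and $\mathcal A_0=\mathcal B_0$, whatever choices are made in it.*

*Proof.* Step 1 handles $z=z^*$. By Lemma 4(c), a failure of the theorem would give a vanishing sequence at every term of which steps 3–4 fail. Pass to the subsequence of Lemma 5.

Let $K=\{v:\ \bar r_i^Tv\ge0\text{ for }i\in\mathcal B_0\}$. We claim that
$$v^T(\bar W+\bar D)v>0\qquad\text{for all nonzero }v\in K. \tag{12}$$
If $v=(x,y)\in K$, then $(x,0)\in\mathcal C$. When $x\ne0$, Assumption 2 gives $v^T\bar Wv>0$. When $x=0$, the numbers $\bar r_i^Tv=-a_i^Ty/\bar s_i$, $i\in\mathcal B_+$, are not all zero, so $v^T\bar Dv>0=v^T\bar Wv$. This proves (12).

The matrix $\bar G$ is the sum of the semidefinite matrices $\bar W+\bar D$ and $\bar D$. A null vector of $\bar D$ lies in $K$, so (12) implies $\bar G\succ0$. By (11),
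$$E^T\bar GE=\sum_i(\alpha_i+\alpha_i^2)\le2m.$$
The Cauchy–Schwarz inequality now gives
$$\bar r_i^T\bar G^{-1}\bar r_i\ge\frac{\alpha_i^2}{2m}\ge\frac1{8m},\qquad i\in\mathcal B.$$
For $i\notin\mathcal B$ we have $\bar r_i=0$. Hence step 3 eventually gives $\mathcal A=\mathcal B$.

For each $\epsilon>0$, the point $(1+\epsilon)E$ is eventually feasible for (10). The feasible points with $\psi(w)\le\psi(2E)$ are eventually uniformly bounded. Otherwise a limit of $w/\|w\|$ would be a unit vector in $K$ violating (12).

Thus (10) has solutions, and they are bounded. Any limit point $\bar w$ is feasible for the limiting program. Letting $\epsilon\downarrow0$ shows that $\bar\psi(\bar w)\le\bar\psi(E)$. By (11), we have $\bar w-E\in K$ and
$$\bar\psi(\bar w)-\bar\psi(E)=\tfrac12(\bar w-E)^T(\bar W+\bar D)(\bar w-E).$$
So (12) forces $\bar w=E$. Therefore $r_i^Tw\to\alpha_i$, and step 4 is eventually correct. This is the required contradiction. ∎

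Magnification leaves the multipliers of the constraints in $\mathcal B_+$ unchanged. Along the subsequence in the proof, we therefore also have $\hat\lambda\to\bar\lambda$ in the original units.

### 4.3 Detection under Quadratic Growth

Under Assumption 1, property (12) is no longer guaranteed. The exponents can still be measured, at greater cost, from the widths of two sublevel sets.

Given an admissible center, let $X(\beta)$ be the path component containing $p$ of $\{\tilde g<0,\ \tilde\phi<\beta\}$. Define
$$\beta_1=\tilde\phi(p)+T,\qquad\beta_0=\inf_{X(\beta_1)}\tilde\phi,\qquad\beta_2=\beta_0+4(\beta_1-\beta_0),\qquad
\omega_i=\frac{\sup_{X(\beta_2)}s_i}{\sup_{X(\beta_1)}s_i}.$$

**Theorem 3.** *Let Assumption 1 hold. Follow steps 1–2 of Procedure AID, and then set $\mathcal A_+=\{i:\omega_i\ge3\}$ and $\mathcal A_0=\{i:3/2\le\omega_i<3\}$. This rule is invariant, and it returns $(\mathcal B_+,\mathcal B_0)$ for all $z$ sufficiently near $z^*$.*

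*Proof.* The ratios $\omega_i$ are unchanged by (4). It suffices to show that $\omega_i\to4^{\alpha_i}$ along the subsequence of Lemma 5.

For $\beta>0$ let $\bar X(\beta)=\{v\in F:\bar\phi(v)<\beta\}=R_\beta\bar X(1)$. This set is path connected. Indeed, two of its points are joined by a path in $F$, whose image under $R_t$ lies in $\bar X(\beta)$ for small $t$. The endpoints are joined to their images by dilation curves in $\bar X(\beta)$.

The closure of $\bar X(\beta)$ contains every feasible $v$ with $\bar\phi(v)\le\beta$. To see this, apply $R_t$ with $t$ slightly below $1$, and then move a little along a direction from Lemma 1(a).

Now let the argument of $X$ tend to some $\beta>\bar\phi(\bar p)$. The sets $X$ are eventually uniformly bounded, by the sphere argument of Lemma 4(b). Their limit points lie in the closure of $\bar X(\beta)$. Each point of $\bar X(\beta)$ eventually belongs to them, since it is joined to $\bar p$ by a compact path in $\bar X(\beta)$.

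The infima and suprema above consequently converge to those over the corresponding sets $\bar X$. In particular, $\beta_0\to0$ and $\beta_2/\beta_1\to4$. The conclusion follows from (7). ∎

### 4.4 Computational Aspects

The proofs of Theorems 2 and 3 apply to every vanishing sequence. Levels therefore need not be computed if a center with $T$ and $p-z^*$ small is available by other means.

For convex programs, such a center can be found by ordinary path following. Here $\bar W\succeq0$, so Assumption 2 gives $\bar W+\bar D\succeq\bar G/2\succ0$. For small $\bar T$, the centers in Lemma 4(a) are then the unique points of the model's central path. Start from any $T\in[C\theta(z),\bar T]$, halve $T$ until (9b) first fails, and keep the last accepted point.

To justify this, note that the test holds as long as $T\ge C\theta(z)$. Later points of the path have no larger objective value and are joined to the earlier ones by feasible segments. Those that pass the test thus have level $O(\theta(z))$. By Lemmas 3 and 4(b), the loop stops with $T=\Theta(\theta(z))$ and $\theta(p)=O(\theta(z))$.

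In the convex case, one linear system also replaces steps 3 and 4, because (11) gives
$$r_i^T(W+D)^{-1}\sum_jr_j\to\alpha_i\qquad\text{for all }i.$$
This classification tolerates inexact centering. The function $\Phi$ is self-concordant [11], and both $r_ir_i^T$ and $\nabla^2\tilde g_i/s_i$ lie between $0$ and $W+D$. Moving $p$ by $\rho\le1/4$ in the norm defined by $W+D$ therefore changes each $r_i^T(W+D)^{-1}r_j$ by at most an absolute constant times $\rho$. An accuracy of order $1/m$ in that norm suffices.

For nonconvex programs we assume exact solution of the subproblems and claim no complexity bound. Finding a center may cost considerably more than the linear programs of [15].

## 5. Constraint Reduction and Quadratic Convergence

We now choose a subset $I$ of the active constraints, freeze the multipliers outside $I$, and apply Newton's method. The difficulty is to decide invariantly which gradients are independent at $z^*$. We extrapolate to $p-2w$, where in the magnified limit the gradients of strongly and weakly active constraints lie in separate coordinate blocks.

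> **Procedure BASIS**
>
> 1. Using the output of Procedure AID, set $q_i=\nabla\tilde g_i(p-2w)/s_i(p)$ for $i\in\mathcal A$. Set $I=\emptyset$.
> 2. Let $N=\{v:\ q_i^Tv=0\text{ for }i\in I\}$.
> 3. If $W-\sum_{i\in\mathcal A}q_iq_i^T$ is positive definite on $N$, or if $N=\{0\}$, stop.
> 4. Add to $I$ an index $i\in\mathcal A$ that maximizes $\max\{q_i^Tv:\ v\in N,\ v^TGv\le1\}$. Return to step 2.

This procedure is invariant, since $q_i$ transforms like $r_i$.

**Lemma 6.** *Let Assumption 2 hold. The subsequence in Lemma 5 has a further subsequence on which Procedure BASIS stops with a fixed set $I$ such that:*

*(a) the gradients $\nabla g_i(0)$, $i\in I$, are linearly independent;*

*(b) those with $i\in I\cap\mathcal B_+$ span the $y$-space;*

*(c) $\mathcal L_{zz}(0,\bar\lambda)$ is positive definite on $\{v:\nabla g_i(0)^Tv=0,\ i\in I\}$.*

*Proof.* Since $w\to E$, we have $p-2w\to(0,-\bar y)$. Hence $q_i\to\bar q_i$, where $\bar q_i=(0,a_i)/\bar s_i$ on $\mathcal B_+$ and $\bar q_i=(b_i,0)/\bar s_i$ on $\mathcal B_0$. The subspace $L$ orthogonal to all the $\bar q_i$ lies in $\mathcal C$, so $\bar W$ is positive definite on $L$.

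At each pass through the loop, refine the subsequence so that the same decision is made for all its terms. Suppose inductively that the $\bar q_i$, $i\in I$, are independent. Then $N$ converges to their orthogonal complement $\bar N$.

If $\bar N=L$, the stopping test eventually succeeds. If $\bar N\ne L$, some $\bar q_i$ is nonzero on $\bar N$. Since $\bar G\succ0$, the maximum in step 4 is then bounded away from zero, so any index added there preserves independence in the limit. The loop therefore stops with the $\bar q_i$, $i\in I$, independent.

The limit of the stopping test gives $v^T\bar Wv\ge\sum_{\mathcal B}(\bar q_i^Tv)^2$ on $\bar N$. A vector $v\in\bar N$ with $v^T\bar Wv=0$ must then lie in $L$, and so is zero. Thus $\bar W$ is positive definite on
$$\bar N=\{x:b_i^Tx=0,\ i\in I\cap\mathcal B_0\}\times\{y:a_i^Ty=0,\ i\in I\cap\mathcal B_+\}.$$
Because $\bar W$ vanishes on the $y$-space, the second factor is $\{0\}$. This proves (b) and shows that $\bar N$ is the subspace in (c). Finally, the selected $a_i$ are independent and so are the selected $b_i$, which gives (a). ∎

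Let $\nabla g_I$ be the matrix with columns $\nabla g_i$, $i\in I$. The Newton system is
$$\begin{bmatrix}\mathcal L_{zz}(z,\lambda)&\nabla g_I(z)\\\nabla g_I(z)^T&0\end{bmatrix}
\begin{bmatrix}\Delta z\\\Delta\lambda_I\end{bmatrix}
=-\begin{bmatrix}\mathcal L_z(z,\lambda)\\g_I(z)\end{bmatrix},\qquad\Delta\lambda_i=0\quad(i\notin I). \tag{13}$$

> **Algorithm AIN**
>
> Given $z^0$, stop if it is a KKT point. Otherwise call Procedures AID and BASIS at $z^0$, and set $\lambda\leftarrow\hat\lambda$.
>
> For $k=0,1,2,\dots$:
>
> 1. Solve (13) at $(z^k,\lambda)$, and set $\lambda\leftarrow\lambda+\Delta\lambda$.
> 2. Solve (13) at $(z^k,\lambda)$ again. Set $\lambda\leftarrow\lambda+\Delta\lambda$ and $z^{k+1}=z^k+\Delta z$.

The solution of (13) transforms in accordance with (4), so the whole algorithm is invariant.

**Theorem 4.** *Let Assumption 2 hold. There are $\bar\delta,\Gamma>0$ such that, whenever $0<\|z^0-z^*\|\le\bar\delta$, Algorithm AIN is well defined, $z^k\to z^*$, and*
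$$\|z^{k+1}-z^*\|\le\Gamma\|z^k-z^*\|^2\qquad\text{for all }k\ge0.$$
*The multipliers converge to a point of $\mathcal S_\lambda$ that is positive on $\mathcal B_+$.*

*Proof.* If no such constants exist, there is a sequence of runs with starting points tending to $0$, the $j$th of which violates the conclusion for $\Gamma=j$. Pass to a subsequence as in Lemma 6, so that $I$ is fixed and $\hat\lambda\to\bar\lambda$. We work in the original units.

By Lemma 6(a) and (c), the matrix in (13) is nonsingular at $(0,\bar\lambda)$. It has a bounded inverse on a fixed neighborhood $\mathcal U$ of that point.

The vector $\mathcal L_z(0,\hat\lambda)$ lies in the $y$-space and tends to zero. By Lemma 6(b), a change of size $o(1)$ in the components $I\cap\mathcal B_+$ of $\hat\lambda$ gives $\lambda^\circ$ with $\mathcal L_z(0,\lambda^\circ)=0$. Eventually $\lambda^\circ$ is positive on $\mathcal B_+$ and zero elsewhere, so $\lambda^\circ\in\mathcal S_\lambda$.

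All multipliers in the run agree with $\lambda^\circ$ outside $I$. The matrix in (13) therefore maps $(z+\Delta z,\ (\lambda+\Delta\lambda-\lambda^\circ)_I)$ to
$$\big(\mathcal L_{zz}(z,\lambda)z-\mathcal L_z(z,\lambda^\circ),\ \ \nabla g_I(z)^Tz-g_I(z)\big).$$
By Taylor's theorem, there is a constant $C_1$, the same for all these runs, such that on $\mathcal U$
$$\|z+\Delta z\|+\|\lambda+\Delta\lambda-\lambda^\circ\|\le C_1\|z\|\big(\|z\|+\|\lambda-\lambda^\circ\|\big).$$

If $\|z^k\|+\|\lambda-\lambda^\circ\|$ is small enough, the first solve leaves $\|\lambda-\lambda^\circ\|\le\|z^k\|$. The second then gives
$$\|z^{k+1}\|+\|\lambda-\lambda^\circ\|\le2C_1\|z^k\|^2\le\tfrac12\|z^k\|.$$
By induction, every sufficiently late run stays in $\mathcal U$ and satisfies all the conclusions with $\Gamma=2C_1$. This contradicts the choice of the runs. ∎

In particular, $z^0\mapsto z^1$ is an invariant rule with quadratic error that uses only the model at $z^0$. By Theorem 1(b), no such rule can be built from the SQP data.

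## 6. Summary and Possible Extensions

Degenerate nonlinear programs can be treated without giving up the invariance of Newton's method. The second-order model at one nearby point determines, independently of units, the weakly and strongly active constraints and a nonsingular Newton system. The conclusion for identification fails if the model is replaced by the SQP data, if MFCQ is dropped, or if invariance under nonlinear changes of variables is demanded.

Several questions remain open. Theorem 1 concerns the Hessian of the Lagrangian at the given multiplier, and we do not know whether a bounded number of Hessians at adaptively chosen multipliers would suffice. We also do not know whether invariant identification for nonconvex problems is possible with polynomially many convex subproblems. Equality constraints and rounding errors have not been treated, and the procedures have not been tested numerically.
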